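\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\jj}{\mathrm j}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Converse positivity theorems for linear coupled differential-difference equations with time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Positive coupled differential-difference equations (CDDEs) have a stability margin and a smallest componentwise ultimate bound that do not depend on the delays. This paper proves three converses. They concern real linear CDDEs with a Hurwitz differential part and bounded continuous delays whose size and rate of variation are not prescribed. First, under disturbances in all coordinates, a state bound common to all delays exists if and only if the system is a linear image of a stable positive CDDE. The bounds of Nam and Luu for such positive systems, of growing dimension, approach the exact bounds of the original system. Second, for a minimal system of this kind, the equilibrium under the largest disturbance ultimately bounds the outputs if and only if the system is positive with respect to proper cones. Third, an irreducible system has the same gain margin for time-varying delays as for constant delays if and only if it is cone-positive up to a frequency shift and constant phase factors. For every other irreducible system with margin above one and nonzero disturbances, time variation of the delays strictly increases the smallest ultimate bound of every component. Two examples illustrate the results.

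\section{Introduction}

A coupled differential-difference equation (CDDE) consists of a differential equation in feedback with a continuous-time difference equation. Retarded and neutral systems can be written in this form. When the delays and disturbances are unknown, one wants to know whether the state stays bounded, and what the smallest bound is.

Lyapunov methods give sufficient conditions in the form of matrix inequalities \cite{FS}. For positive systems there are exact answers. Stability under bounded time-varying delays is decided by the delay-free system \cite{LYW,SZ1,Briat}. Nam and Luu \cite{NL} showed that the smallest componentwise ultimate bound of a positive CDDE is its equilibrium under the largest constant disturbance. Results of the same type hold for systems that preserve other cones \cite{TLU,SZ2,SL}. A system without sign structure can be compared with a positive one \cite{HS,LW}, or represented by a positive one of higher dimension \cite{DGM}. Both devices give sufficient conditions only.

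These works leave open how much of this theory needs positivity. Are there systems with delay-independent bounds that no positive representation can detect? Are there other classes for which the formula of Nam and Luu holds, or for which time-varying delays are no worse than constant ones? We answer these questions for linear CDDEs whose matrix $A$ is Hurwitz.
\begin{enumerate}
\item[(i)] Positive representations lose nothing. Every system with a delay-independent bound under disturbances in all coordinates is an image of a stable positive system. The formula of \cite{NL}, applied to large enough representations, gives the exact bounds to any accuracy (Theorem~\ref{t1}).
\item[(ii)] For such a system, assumed minimal, the formula holds without enlarging the state exactly when the system is cone-positive (Theorem~\ref{t2}).
\item[(iii)] An irreducible system has equal gain margins for constant and time-varying delays exactly when it is a modulated cone-positive system. Otherwise, if the margin exceeds one and disturbances are present, the two classes of delays give different ultimate bounds in every direction (Theorem~\ref{t3}).
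\end{enumerate}
All three results are delay-independent: each delay is bounded, but the bound is not fixed in advance. We claim no converse for a prescribed delay bound or rate bound.

The closest earlier converse known to us is Protasov's criterion \cite{P10}. It says that a finite irreducible family of matrices has an invariant cone exactly when its $1$-radius is an eigenvalue of its mean. The algebraic part of Theorem~\ref{t3} extends this to the kernel of a CDDE and to arbitrary frequencies and phases, in the spirit of Wielandt's equality theorem \cite{W}. The invariant norms and bodies that we use go back to \cite{P97}. Using time variation to store and replay unfavourable values is an idea from asynchronous iteration \cite{CM} and $\ell_1$ robust control \cite{KP}. There the scalar channels are perturbed independently, whereas here each delay acts on a whole vector.

Section 2 gives the setting and three lemmas. Section 3 contains the main results, Section 4 the examples, and Section 5 the conclusion.

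\section{Problem statement and preliminaries}

\noindent\emph{Notations:}
$\preceq$ and $\prec$ are componentwise, and $[0,p]=\{x:0\preceq x\preceq p\}$. The $e_l$ are the unit coordinate vectors, $\mathbf 1$ is the vector of ones, $\jj^2=-1$, and $a_\pm=\max\{\pm a,0\}$. The Euclidean norm is $|\cdot|$, with unit ball $\mathbb B$. For a vector or matrix, $\|\cdot\|$ is the sum of the moduli of the entries, and $\rho(\cdot)$ is the spectral radius. The support function of a compact set $K$ is $\sigma_K(\ell)=\max_{z\in K}\ell^Tz$. A proper cone is closed, convex and pointed, and has interior points. The letter $c$ denotes positive constants that may change from line to line.

Consider the system
\begin{equation}\label{sys}
\begin{split}
\dot x(t)&=Ax(t)+\sum_{i=1}^rB_iy(t-h_i(t))+Ew(t),\\
y(t)&=Cx(t)+\sum_{i=1}^rD_iy(t-h_i(t))+Fw(t),\qquad t\ge0,
\end{split}
\end{equation}
with $x\in\R^n$, $y\in\R^m$ and $n,m\ge1$. The matrices are real, and \emph{$A$ is Hurwitz throughout}. The disturbance is a Borel function with values in $W=[0,\mathbf 1]$. Delays are \emph{admissible} if they are continuous, positive and bounded. The initial data are $x(0)$ and a bounded Borel function $y|_{(-\infty,0)}$. The method of steps gives a unique solution. The system of \cite{NL} has $r=2$, $B_2=0$, $D_1=0$, $E=[\operatorname{diag}\overline\omega\ \ 0]$ and $F=[0\ \ \operatorname{diag}\overline d]$.

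Write $\Sigma=(A,B_i,C,D_i)$ and $\Sigma_\kappa=(A,\kappa B_i,C,\kappa D_i)$. The \emph{margin} $\kappa_v$ is the supremum of those $\kappa$ such that, for every $\kappa'\in[0,\kappa]$ and all admissible delays, all undisturbed solutions of $\Sigma_{\kappa'}$ tend to zero. The margin $\kappa_c\ge\kappa_v$ is defined in the same way with constant delays.

The \emph{smallest ultimate bound} of $\ell^Tx$ is the supremum of $\limsup_{t\to\infty}\ell^Tx(t)$ over admissible delays, disturbances and initial data, and similarly for $\ell^Ty$. A product $X\times Y$ is \emph{invariant} if all solutions with initial data in it stay in it. Put
\begin{equation}\label{eq}
M=\begin{bmatrix}A&\sum_iB_i\\ C&\sum_iD_i-I\end{bmatrix},\qquad
\begin{bmatrix}\eta\\ \varsigma\end{bmatrix}=-M^{-1}\begin{bmatrix}E\mathbf 1\\ F\mathbf 1\end{bmatrix},
\end{equation}
when $M$ is invertible. Objects belonging to a second system $\hat\Sigma$ carry hats.

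\begin{definition}
System \eqref{sys} is \emph{positive} if $A$ is Metzler and its other matrices are nonnegative. It is \emph{stable positive} if, in addition, $M$ is Hurwitz. A \emph{stable positive cover} of \eqref{sys} is a stable positive system together with real matrices $P,Q$ of full row rank such that
\begin{equation}\label{cover}
\begin{gathered}
AP=P\hat A,\quad B_iQ=P\hat B_i,\quad CP=Q\hat C,\quad D_iQ=Q\hat D_i,\\
E=P\hat E,\quad F=Q\hat F.
\end{gathered}
\end{equation}
\end{definition}

\begin{definition}
$\Sigma$ is \emph{cone-positive} if there are proper cones $\cK_x,\cK_y$ with
\[
e^{At}\cK_x\subset\cK_x\ (t\ge0),\quad B_i\cK_y\subset\cK_x,\quad C\cK_x\subset\cK_y,\quad D_i\cK_y\subset\cK_y.
\]
It is \emph{modulated cone-positive} if there are a real cone-positive system $\hat\Sigma$, a real number $\omega$, complex numbers $\zeta_i$ of modulus one, and complex matrices $P,Q$ of full column rank such that
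\begin{equation}\label{mod}
(A-\jj\omega I)P=P\hat A,\quad \zeta_iB_iQ=P\hat B_i,\quad CP=Q\hat C,\quad \zeta_iD_iQ=Q\hat D_i.
\end{equation}
\end{definition}

A cover may have more states than $\Sigma$. The system $\hat\Sigma$ in \eqref{mod} cannot.

\begin{definition}
Subspaces $(U,V)$ form an \emph{invariant pair} if $AU\subset U$, $B_iV\subset U$, $CU\subset V$ and $D_iV\subset V$ for all $i$. The system is \emph{irreducible} if its only real invariant pairs are $(0,0)$ and $(\R^n,\R^m)$.
\end{definition}

Let $\mathbb T=[0,\infty)\cup\{*\}$, with Lebesgue measure on $[0,\infty)$ and unit mass at the isolated point $*$. With $B_0=E$ and $D_0=F$, set
\[
G_i(t)=Ce^{At}B_i,\qquad G_i(*)=D_i,\qquad i=0,\dots,r.
\]
Let $\Theta=\{1,\dots,r\}\times\mathbb T$ and $G_\theta=G_i(t)$ for $\theta=(i,t)$. For a word $\vartheta=(\theta_1,\dots,\theta_k)$, put $G_\vartheta=G_{\theta_k}\cdots G_{\theta_1}$; the empty word gives $I$. The measure on $\Theta^k$ has full support. Thus a closed condition on a continuous function of $\vartheta$ holds everywhere once it holds almost everywhere.

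Let $H_i(s)=D_i+C(sI-A)^{-1}B_i$ and $H(s,\zeta)=\sum_{i=1}^r\zeta_iH_i(s)$. Define
\[
a_k=\int_{\Theta^k}\|G_\vartheta\|\,d\vartheta,\qquad
\rho_v=\lim_{k\to\infty}a_k^{1/k},\qquad
\rho_c=\max_{\substack{\omega\in\R\cup\{\infty\}\\ |\zeta_i|=1}}\rho(H(\jj\omega,\zeta)).
\]
The sequence $a_k$ is submultiplicative, so the limit exists and $a_k\ge\rho_v^k$. The number $\rho_v$ is a continuous version of the $1$-radius.

Put $\chi_{(i,t)}=\zeta_ie^{-\jj\omega t}$ and $\chi_{(i,*)}=\zeta_i$. For $\omega=\infty$, put $\chi_{(i,t)}=0$ when $t\ne*$. Extending $\chi$ multiplicatively to words gives
\begin{equation}\label{char}
H(\jj\omega,\zeta)^k=\int_{\Theta^k}\chi_\vartheta G_\vartheta\,d\vartheta,
\end{equation}
and hence $\rho_c\le\rho_v$.

The next three lemmas are versions of known facts: see \cite{SZ1,NL} for the first, \cite{HIT,CL} for the second, and \cite{P97} for the third. We prove them in the form needed here.

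\begin{lemma}\label{l1}
For a stable positive system, $\rho_v<1$ and the box $[0,\eta]\times[0,\varsigma]$ is invariant. For each $h_M$ there are $c,\alpha>0$ such that all undisturbed solutions with delays at most $h_M$ satisfy
\begin{equation}\label{exp}
|x(t)|+|y(t)|\le ce^{-\alpha t}\Big(|x(0)|+\sup_{-h_M\le s<0}|y(s)|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since $M$ is Metzler and Hurwitz, $-M^{-1}\succeq0$ and $M(p^T,q^T)^T\prec0$ for some $p,q\succ0$ \cite{BP}. Eliminating $p$ gives $H(0,\mathbf 1)q\prec q$. As $a_k=\|H(0,\mathbf 1)^k\|$, we get $\rho_v<1$.

By the method of steps, solutions depend monotonically on the data and the disturbance. Comparison with the equilibria for $w=0$ and $w=\mathbf 1$ gives invariance. For small $\alpha>0$,
\[
(A+\alpha I)p+e^{\alpha h_M}\sum_iB_iq\preceq0,\qquad Cp+e^{\alpha h_M}\sum_iD_iq\preceq q.
\]
Comparison with multiples of $\pm e^{-\alpha t}(p,q)$ gives \eqref{exp}.
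\end{proof}

For $i=0,\dots,r$, let $\gamma_i$ be the matrix measure on $[0,\infty)$ with atom $D_i$ at zero and density $Ce^{At}B_i$. For constant delays $h$, let $\gamma_h$ be the sum over $i\ge1$ of the translates of $\gamma_i$ by $h_i$.

\begin{lemma}\label{l2}
For each $\lambda>\rho_c$, the total variation of the convolution power $\gamma_h^{*k}$ is at most $c\lambda^k$, with $c$ independent of $k$ and $h$. Moreover, $\kappa_c=1/\rho_c$.
\end{lemma}

\begin{proof}
Fix $\lambda'\in(\rho_c,\lambda)$. Choose $\alpha>0$ so small that $A+\alpha I$ is Hurwitz and $\rho(H(s,\zeta))<\lambda'$ when $\operatorname{Re}s=-\alpha$ or $s=\infty$. These matrices form a compact set, so $\|H(s,\zeta)^k\|\le c\lambda'^k$ there. Telescoping gives
\[
\|H(s,\zeta)^k-H(\infty,\zeta)^k\|\le ck\lambda'^k/(1+|s|).
\]
Each coefficient of the polynomial $\zeta\mapsto H(s,\zeta)^k$ is a Fourier coefficient on the torus, and so obeys the same bounds. It is the Laplace transform of an atom at zero plus a density $u$. Plancherel's theorem gives $\|e^{\alpha t}u\|_{L^2}\le ck\lambda'^k$, and hence $\|u\|_{L^1}\le ck\lambda'^k$. The measure $\gamma_h^{*k}$ is a sum of translates of at most $(k+1)^r$ such measures. This proves the first claim.

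For constant delays and $t\ge0$, variation of constants gives
\begin{equation}\label{conv}
y=\sum_{k\ge0}\gamma_h^{*k}*(\gamma_0*w+y_0),
\end{equation}
where $y_0$ depends linearly on the initial data, is bounded, and tends to zero. If $\rho_c<1$, then $\sum_k\gamma_h^{*k}$ is a finite measure. For $w=0$ it follows that $y$, and then $x$, tends to zero. By scaling, $\kappa_c\ge1/\rho_c$.

If $\kappa\rho_c>1$, then by continuity some $H(\jj\omega,\zeta)$ with $\omega\notin\{0,\infty\}$ has an eigenvalue of modulus $1/\kappa'>1/\kappa$. Rotate the $\zeta_i$ to make this eigenvalue positive, let $v$ be an eigenvector, and choose $h_i>0$ with $e^{-\jj\omega h_i}=\zeta_i$. Then $\Sigma_{\kappa'}$ has a solution with $y=\operatorname{Re}(e^{\jj\omega t}v)$. Hence $\kappa_c\le\kappa$.
\end{proof}

\begin{lemma}\label{l3}
If $\rho_v>0$, there is a probability measure $\nu$ on $\{\ell\in\R^m:\|\ell\|=1\}$ such that $\Phi(z)=\int|\ell^Tz|\,d\nu(\ell)$ satisfies
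\[
\int_\Theta\Phi(G_\theta z)\,d\theta=\rho_v\Phi(z),\qquad z\in\mathbb C^m.
\]
The same holds for the transposed family $G_\theta^T$.
\end{lemma}

\begin{proof}
For $\lambda>\rho_v$, let $\Phi_\lambda(z)=\sum_k\lambda^{-k}\int_{\Theta^k}\|G_\vartheta z\|\,d\vartheta$. Then
\[
\int_\Theta\Phi_\lambda(G_\theta z)\,d\theta=\lambda\big(\Phi_\lambda(z)-\|z\|\big).
\]
Normalizing the rows of the $G_\vartheta$, we can write $\Phi_\lambda(z)=\int|\ell^Tz|\,d\nu_\lambda(\ell)$. The mass of $\nu_\lambda$ is $\sum_k\lambda^{-k}a_k$, which tends to infinity as $\lambda\downarrow\rho_v$. Divide by this mass, take a weak limit point, and use dominated convergence. Transposition leaves the $a_k$ unchanged.
\end{proof}

\section{Main results}

\subsection{States reached by time-varying delays}

For a compact convex set $K\subset\R^m$, define
\begin{align*}
\cX(K)&=\Big\{\int_0^\infty e^{At}\Big(\sum_iB_iu_i(t)+Eu_0(t)\Big)dt:\ u_i(t)\in K,\ u_0(t)\in W\Big\},\\
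\cY(K)&=C\cX(K)+\sum_iD_iK+FW.
\end{align*}
Here the functions are measurable, and sums over $i$ run from $1$ to $r$. Both sets are convex, and they are compact by weak$^*$ compactness. Their support functions are found by maximizing under the integral. In particular,
\begin{equation}\label{supp}
\sigma_{\cY(K)}(\ell)=\int_\Theta\sigma_K(G_\theta^T\ell)\,d\theta+\int_{\mathbb T}\sigma_W(G_0(t)^T\ell)\,dt.
\end{equation}
Put $Y_0=\{0\}$, $X_{k+1}=\cX(Y_k)$ and $Y_{k+1}=\cY(Y_k)$. These sets increase with $k$. We also write $\tau_i(t)=t-h_i(t)$.

\begin{lemma}\label{l4}
Given $K$ and $R,\varepsilon>0$, there is $L>0$ with the following property. Suppose that a solution is given up to time $T$, that $|x(T)|\le R$, and that $K\subset\conv y(J)$ for a finite set $J\subset(-\infty,T]$. Let $x^*\in\cX(K)$, $s_i\in J$ and $w^*\in W$. Then the disturbance and the continuous positive delays can be extended to time $T+L$ so that
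\[
|x(T+L)-x^*|\le\varepsilon,\qquad \tau_i(T+L)=s_i,\qquad w(T+L)=w^*,
\]
and $\tau_i(t)\in\conv(J\cup\{\tau_i(T)\})$ on $[T,T+L]$.
\end{lemma}

\begin{proof}
Choose $L$, depending only on $K,R,\varepsilon$, so that $\|e^{AL}\|R$ and the tail over $[L,\infty)$ of every integral in $\cX(K)$ are at most $\varepsilon/4$. Let $u_0,\dots,u_r$ represent $x^*$. Set $w(T+L-t)=u_0(t)$ for $0<t<L$, and $w(T+L)=w^*$.

Divide $[0,L]$ into short intervals. On each of them, the mean of $u_i$ is a convex combination of the values $y(s)$, $s\in J$. Let $\tau_i(T+L-t)$ take these values $s$ for the corresponding fractions of the interval. For a fine enough division, this changes the integral by at most $\varepsilon/4$.

Finally, make $\tau_i$ continuous, with the required values at both ends, by inserting linear pieces. Since $y$ is bounded on $(-\infty,T]$, short enough pieces change the integral by at most $\varepsilon/4$. The delays are positive because $\tau_i(t)\le T<t$ for $t>T$.
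\end{proof}

\begin{lemma}\label{l5}
(i) For each $k\ge1$ and $\varepsilon>0$, some solution with zero initial data comes within $\varepsilon$ of every point of $X_k$ in its $x$-component, and of every point of $Y_k$ in its $y$-component, during a finite time interval.

(ii) If $\rho_v>1$, then some undisturbed solution with admissible delays is unbounded.
\end{lemma}

\begin{proof}
(i) The initial data supply $Y_0$. Suppose that $Y_k\subset y(J)+\delta\mathbb B$ with $J$ finite, and let $K=\conv y(J)$. Every point of $X_{k+1}$ is within $c\delta$ of some $x^*\in\cX(K)$. Every point of $Y_{k+1}$ is within $c\delta$ of some $Cx^*+\sum_iD_iy(s_i)+Fw^*$, with $x^*,s_i,w^*$ as in Lemma~\ref{l4}. Apply that lemma successively for the points of finite $\delta$-nets of $X_{k+1}$ and $Y_{k+1}$. Since $\delta$ is arbitrary, the claim follows by induction.

(ii) Take $E=0$ and $F=0$. The seminorm given by Lemma~\ref{l3} for the transposed family is the support function of a symmetric compact convex set $K\ne\{0\}$. By \eqref{supp}, $\cY(K)=\rho_vK$. The span $V$ of $K$ is therefore invariant under all $G_\theta$. Together with the span of the spaces $e^{At}B_iV$, it forms an invariant pair. Restricting the system to this pair, we may assume that $K$ has interior points.

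Fix $\lambda\in(1,\rho_v)$. Choose $\varepsilon\in(0,1)$ and a polytope $K_0$ with
\[
\lambda K+\varepsilon\|C\|\mathbb B\subset K_0\subset\rho_vK.
\]
Let $R=1+\max_{x\in\cX(K)}|x|$. Suppose that at time $T$, for a finite set $J$ of times up to $T$,
\begin{equation}\label{round}
|x(T)|\le R,\qquad K\subset\conv y(J).
\end{equation}
Each vertex of $K_0$ has the form $Cx^*+\sum_iD_iv_i$ with $x^*\in\cX(K)$ and $v_i\in K$. By Carath\'eodory's theorem, it is a convex combination of at most $(m+1)^r$ points $Cx^*+\sum_iD_iy(s_i)$ with $s_i\in J$. Apply Lemma~\ref{l4} to all these points in turn. After each application, $|x|\le R$ again.

The duration of this round is bounded by a constant independent of the solution. The set $J'$ of terminal times of the applications satisfies $K_0\subset\conv y(J')+\varepsilon\|C\|\mathbb B$. Comparing support functions gives $\lambda K\subset\conv y(J')$. Thus the solution divided by $\lambda$ satisfies \eqref{round} at the end of the round.

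Choose initial data satisfying \eqref{round} with $T=0$ and $J\subset[-1,0)$, put $h_i(0)=1$, and repeat. From the third round on, the $\tau_i$ lie in the two preceding rounds, so the delays are bounded. After $k$ rounds, the convex hull of the values of $y$ contains $\lambda^kK$.
\end{proof}

Call the vectors $g=G_\vartheta G_0(t)e_l$, with $\vartheta\in\Theta^k$ and $t\in\mathbb T$, the \emph{$y$-responses} of order $k$. The \emph{$x$-responses} $\xi$ are the vectors $e^{At}Ee_l$, of order zero, and the vectors $e^{At}B_ig$ with $i\ge1$, of order one more than that of $g$. We write $\int\cdots dg$ and $\int\cdots d\xi$ for summation over all orders and indices and integration over all times.

Suppose that $\rho_v<1$. Then $\int|g|\,dg$ and $\int|\xi|\,d\xi$ are finite. By \eqref{supp} and its analogue for $\cX$, the sets $X_k,Y_k$ converge to compact convex sets $X=\cX(Y)$ and $Y=\cY(Y)$ with
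\begin{equation}\label{XY}
\sigma_X(\ell)=\int(\ell^T\xi)_+\,d\xi,\qquad \sigma_Y(\ell)=\int(\ell^Tg)_+\,dg.
\end{equation}
These series are analogous to the one for the minimal invariant set of a delay-free system \cite{KG}. Since $\rho(H(0,\mathbf 1))\le\rho_v<1$, the matrix $M$ is invertible, and the Neumann series gives
\begin{equation}\label{mean}
\eta=\int\xi\,d\xi,\qquad\varsigma=\int g\,dg.
\end{equation}

\subsection{Exact state bounds from positive covers}

\begin{theorem}\label{t1}
(i) We have $\kappa_v=1/\rho_v$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $\kappa_v>1$;
\item[(b)] $\rho_v<1$;
\item[(c)] for every $E,F$, system \eqref{sys} has a stable positive cover;
\item[(d)] for $E=[I\ \ 0]$ and $F=[0\ \ I]$, the solutions with zero initial data have a bound common to all admissible delays and all disturbances.
\end{enumerate}
Assume from now on that these conditions hold.

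(ii) $X\times Y$ is the smallest nonempty closed invariant product set. The smallest ultimate bounds of $\ell^Tx$ and $\ell^Ty$ are $\sigma_X(\ell)$ and $\sigma_Y(\ell)$.

(iii) For every stable positive cover, $X\subset\hat X:=P[0,\hat\eta]$ and $Y\subset\hat Y:=Q[0,\hat\varsigma]$. Given finite measures $\nu_x,\nu_y$ on the unit spheres and $\varepsilon\in(0,1)$, there is such a cover with
\begin{gather}
\int(\sigma_{\hat X}-\sigma_X)\,d\nu_x+\int(\sigma_{\hat Y}-\sigma_Y)\,d\nu_y\le\varepsilon,\label{acc}\\
\hat n\le c\,\varepsilon^{-(n+1)/2},\qquad \hat m\le c\,\varepsilon^{-(m-1)/2}.\notag
\end{gather}
Here $c$ depends on the system and the measures. In particular, $X$ and $Y$ are the intersections of all the sets $\hat X$ and $\hat Y$, respectively.
\end{theorem}

Unit masses at the vectors $\pm e_l$ in \eqref{acc} give all componentwise upper and lower bounds to within $\varepsilon$.

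\begin{proof}
\emph{Step 1: consequences of a cover.}
By \eqref{cover}, each solution of the cover gives a solution $(P\hat x,Q\hat y)$ of \eqref{sys}. Right inverses of $P$ and $Q$ lift all initial data. Hence \eqref{exp} passes from the cover to \eqref{sys}. Solutions with zero data stay in $\hat X\times\hat Y$, so Lemma~\ref{l5}(i) gives $X_k\subset\hat X$ and $Y_k\subset\hat Y$ for every $k$.

\emph{Step 2: two norms.}
Assume (b). For any cover the integrands in \eqref{acc} are nonnegative, so we may enlarge the measures. Make them symmetric, with supports spanning the spaces. Then
\[
\beta_x(x)=\int(\ell^Tx)_+\,d\nu_x,\qquad\beta_y(y)=\int(\ell^Ty)_+\,d\nu_y
\]
are norms. Put $\beta(y)=\beta_y(y)+\sum_i\int_0^\infty\beta_x(e^{At}B_iy)\,dt$, and define the norms
\begin{gather*}
f_y(y)=\sum_{k\ge0}\int_{\Theta^k}\beta(G_\vartheta y)\,d\vartheta,\qquad
\psi(x)=\beta_x(x)+f_y(Cx),\\
f_x(x)=\int_0^\infty\psi(e^{At}x)\,dt.
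\end{gather*}
The series converges by (b). The definitions give
\begin{align}
f_y(y)&=\beta_y(y)+\sum_i\big(f_x(B_iy)+f_y(D_iy)\big),\label{fy}\\
f_x((I+\delta A)x)&=f_x(x)-\delta\psi(x)+O(\delta^2|x|).\label{fx}
\end{align}
For \eqref{fx}, compare $I+\delta A$ with $e^{\delta A}$. By \eqref{XY} and Fubini's theorem,
\begin{equation}\label{Om}
\Omega:=\int\sigma_X\,d\nu_x+\int\sigma_Y\,d\nu_y=\sum_l\big(f_x(Ee_l)+f_y(Fe_l)\big).
\end{equation}

\emph{Step 3: construction of the cover.}
Let $\delta=1/N$, with $N$ a large integer. A convex body in $\R^n$ is within Hausdorff distance $\delta$ of a polytope with $O(\delta^{-(n-1)/2})$ vertices \cite{BI}. Applying this to the unit ball of $f_x$, we obtain $O(\delta^{-(n-1)/2})$ vectors $p_a$ with $f_x(p_a)=1$ such that every $x$ has an expansion
\begin{equation}\label{expand}
x=\sum_ac_ap_a,\qquad c_a\ge0,\qquad\sum_ac_a\le(1+\delta)f_x(x).
\end{equation}
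Choose $O(\delta^{-(m-1)/2})$ vectors $q_b$ in the same way for $f_y$.

Let $Q$ have the columns $q_b$. Let $P$ have the columns $p_{a,k}=(I+\delta A)^kp_a$, $0\le k<N$, which are nonzero for large $N$. Expand the columns of $B_iQ$ and $E$ in the $p_{a,0}$, and those of $CP$, $D_iQ$ and $F$ in the $q_b$, as in \eqref{expand}. The coefficients define nonnegative matrices $\hat B_i,\hat E,\hat C,\hat D_i,\hat F$.

Define $\Gamma\succeq0$ as follows. For $k<N-1$, its column $(a,k)$ is the coordinate vector $(a,k+1)$. Its column $(a,N-1)$ is the expansion of $(I+\delta A)^Np_a$ in the vectors $p_{a',0}$. Then $(I+\delta A)P=P\Gamma$. So $\hat A=(\Gamma-I)/\delta$ is Metzler, and \eqref{cover} holds.

Set $u_{a,k}=(1+\delta)^{k/N}f_x(p_{a,k})>0$. For every $k$, including $k=N-1$,
\[
(u^T\Gamma)_{a,k}\le(1+\delta)^{(k+1)/N}f_x((I+\delta A)p_{a,k}).
\]
Since $(1+\delta)^{1/N}=1+O(\delta^2)$, equation \eqref{fx} gives
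\[
(u^T\hat A)_{a,k}\le-\psi(p_{a,k})+c\delta|p_{a,k}|.
\]
Together with \eqref{fy}, \eqref{expand} and the equivalence of norms, this yields
\begin{equation}\label{dual}
\begin{split}
(u^T\hat A+\mathbf 1^T\hat C)_{a,k}&\le-(1-c\delta)\beta_x(p_{a,k}),\\
\Big(\sum_i(u^T\hat B_i+\mathbf 1^T\hat D_i)-\mathbf 1^T\Big)_b&\le-(1-c\delta)\beta_y(q_b),
\end{split}
\end{equation}
with $c$ independent of $N$. For large $N$ we have $(u^T,\mathbf 1^T)\hat M\prec0$, so the Metzler matrix $\hat M$ is Hurwitz. This proves (c).

Multiply \eqref{dual} by $\hat\eta_{a,k}$ and $\hat\varsigma_b$, and sum. By \eqref{eq}, \eqref{Om} and \eqref{expand},
\begin{align*}
(1-c\delta)\Big(\sum_{a,k}\hat\eta_{a,k}\beta_x(p_{a,k})+\sum_b\hat\varsigma_b\beta_y(q_b)\Big)
&\le u^T\hat E\mathbf 1+\mathbf 1^T\hat F\mathbf 1\\
&\le(1+\delta)\Omega.
\end{align*}
The large bracket equals $\int\sigma_{\hat X}\,d\nu_x+\int\sigma_{\hat Y}\,d\nu_y$. Taking $N$ of order $1/\varepsilon$ proves \eqref{acc} and the dimension bounds. Point masses give the assertion about intersections.

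\emph{Step 4: proof of (i).}
We have shown that (b) implies (c). Step 1 shows that (c) implies (d). It also shows that (c) implies (a), because the cover $\hat\Sigma_\kappa$ of $\Sigma_\kappa$ stays stable positive on an interval $0\le\kappa\le\kappa_0$ with $\kappa_0>1$.

Now suppose that $\rho_v\ge1$. Lemma~\ref{l5}(ii) applies to $\Sigma_\kappa$ for every $\kappa>1$, so (a) fails. With $E,F$ as in (d), equation \eqref{supp} gives
\[
\sum_l\big(\sigma_{Y_k}(e_l)+\sigma_{Y_k}(-e_l)\big)\ge a_0+\dots+a_{k-1}\ge k.
\]
So (d) fails by Lemma~\ref{l5}(i). Finally, the equivalence of (a) and (b) for every $\Sigma_\kappa$ gives $\kappa_v=1/\rho_v$.

\emph{Step 5: proof of (ii).}
Suppose that $x(0)\in X=\cX(Y)$ and that the delayed values used up to time $t$ lie in $Y$. Variation of constants then represents $x(t)$ as an element of $\cX(Y)$, and so $y(t)\in\cY(Y)=Y$. Invariance follows by steps. By \eqref{exp} and linearity, every solution approaches $X\times Y$.

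Conversely, fix a point of $X$ or of $Y$. By Lemma~\ref{l5}(i), a solution with zero data is within $\varepsilon$ of it at some time $T$. Let $h_M$ bound its delays on $[0,T]$. After time $T$, set $w=0$, return the delays linearly to their initial values in unit time, and hold them there for a time $T'$. Repeat with period $\Pi=T+1+T'$.

The solution stays in $X\times Y$. By \eqref{exp}, its data on a window of length $h_M$ at the start of each period are $O(e^{-\alpha T'})$. For large $T'$, a second use of \eqref{exp} shows that it is within $2\varepsilon$ of the chosen point at all times $k\Pi+T$. Every other solution with these delays and this disturbance is within $3\varepsilon$ of the point at those times, for large $k$. This proves both minimality claims.
\end{proof}

\begin{remark}
Zero matrices are lifted to zero matrices in Step 3, and all initial data have nonnegative lifts. For systems with the delay structure of \cite{NL}, the transient estimates of \cite[Theorem 3]{NL} therefore apply to the cover as well. Relations $AP=P\hat A$ with $\hat A$ Metzler are familiar from positive realization \cite{OMK} and polyhedral Lyapunov functions \cite{MP}. Theorem~\ref{t1} shows that a stable representation of this kind is necessary for delay-independent boundedness.
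\end{remark}

\subsection{Systems whose equilibrium is an ultimate bound}

Consider outputs $O_xx$ and $O_yy$. Call the system \emph{minimal} if it satisfies two conditions. The only invariant pair containing $(\operatorname{im}E,\operatorname{im}F)$ is $(\R^n,\R^m)$, and the only invariant pair contained in $(\ker O_x,\ker O_y)$ is $(0,0)$.

\begin{theorem}\label{t2}
For a minimal system with $\kappa_v>1$, the following are equivalent.

(i) For all admissible delays, disturbances and initial data,
\[
\limsup_{t\to\infty}O_xx(t)\preceq O_x\eta,\qquad\limsup_{t\to\infty}O_yy(t)\preceq O_y\varsigma.
\]

(ii) $\Sigma$ is cone-positive for cones $\cK_x,\cK_y$ that contain the columns of $E$ and $F$, respectively, and satisfy $O_x\cK_x\succeq0$ and $O_y\cK_y\succeq0$.
\end{theorem}

\begin{proof}
By \eqref{XY} and \eqref{mean},
\[
\sigma_X(\ell)-\ell^T\eta=\int(\ell^T\xi)_-\,d\xi,\qquad
\sigma_Y(\ell)-\ell^T\varsigma=\int(\ell^Tg)_-\,dg.
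\]
By Theorem~\ref{t1}(ii), statement (i) therefore holds exactly when $O_x\xi\succeq0$ and $O_yg\succeq0$ for all responses. Under (ii), the responses lie in the cones, so (i) follows.

Conversely, let $\cK_x$ and $\cK_y$ be the closed convex cones generated by the responses, as in \cite{OMK} for delay-free systems. They satisfy all the inclusions and inequalities in (ii). Their spans form an invariant pair containing $(\operatorname{im}E,\operatorname{im}F)$. The spaces $\cK_x\cap-\cK_x$ and $\cK_y\cap-\cK_y$ form an invariant pair contained in $(\ker O_x,\ker O_y)$. By minimality, both cones are proper.
\end{proof}

\begin{remark}
Take the disturbances of \cite{NL} with $\overline\omega,\overline d\succ0$, and let $O_x,O_y$ be identity matrices. The cones must then be the nonnegative orthants. Thus, among systems with $\kappa_v>1$, the bound of \cite[Theorem 3(ii)]{NL} holds for all admissible delays only if $A$ is Metzler and $B_i,C,D_i$ are nonnegative.

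The minimality of the invariant box in \cite[Theorem 3(iii)]{NL} should be read as minimality among boxes. For a stable positive system, \eqref{XY} shows that $X$ is strictly smaller than $[0,\eta]$ as soon as some $x$-response has two positive entries.
\end{remark}

\subsection{Systems that are insensitive to time variation of the delays}

\begin{theorem}\label{t3}
Let $\Sigma$ be irreducible.

(i) $\kappa_v=\kappa_c$ if and only if $\Sigma$ is modulated cone-positive.

(ii) Suppose that $\Sigma$ is not modulated cone-positive, that $\kappa_v>1$, and that $(E,F)\ne(0,0)$. Then, for every $\ell\ne0$, the smallest ultimate bound of $\ell^Tx$ over all constant delays is strictly less than that over all admissible delays. The same holds for $\ell^Ty$.
\end{theorem}

\begin{proof}
\emph{Step 1: consequences of irreducibility.}
The controllable subspace of $(A,[B_1\cdots B_r])$ forms an invariant pair with $\R^m$. The unobservable subspace of $(C,A)$ forms one with $0$. Hence the system is controllable and observable, and $Ce^{At}B_i\not\equiv0$ for some $i\ge1$.

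A subspace $V\subset\R^m$ invariant under all $G_\theta$ forms an invariant pair with the span of the $e^{At}B_iV$. Thus the family $G_\theta$ has no nontrivial real invariant subspace, and neither does its transpose. In particular, its common kernel is zero. So $\int_\Theta|G_\theta y|\,d\theta\ge c|y|$, and $\rho_v>0$.

By Lemma~\ref{l2} and Theorem~\ref{t1}, the equality in (i) means $\rho_v=\rho_c$.

\emph{Step 2: sufficiency in (i).}
Assume \eqref{mod}. Then $\hat A$ is Hurwitz and $\chi_\vartheta G_\vartheta Q=Q\hat G_\vartheta$. The real and imaginary parts of the columns of $Q$ span a nonzero invariant subspace, which must be $\R^m$. Hence
\[
\|G_\vartheta\|\le c\|G_\vartheta Q\|\le c\|\hat G_\vartheta\|.
\]
Take $u$ in the interior of $\hat\cK_y$ and $\ell$ in the interior of its dual cone. The functional $S\mapsto\ell^TSu$ is positive on nonzero matrices preserving $\hat\cK_y$. By compactness, $\|S\|\le c\,\ell^TSu$ for all such matrices. Integration gives $a_k\le c\,\ell^T\hat H(0,\mathbf 1)^ku$. Since $H(\jj\omega,\zeta)Q=Q\hat H(0,\mathbf 1)$ and $Q$ is injective,
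\[
\rho_v\le\rho(\hat H(0,\mathbf 1))\le\rho_c\le\rho_v.
\]

\emph{Step 3: equality aligns the phases.}
Assume $\rho_v=\rho_c$. Scaling the $B_i$ and $D_i$ by a common positive number, we may take both radii to be one. Choose a maximizing pair $(\omega,\zeta)$, and rotate the $\zeta_i$ so that $H(\jj\omega,\zeta)v=v$ for some $v\in\mathbb C^m\setminus\{0\}$. By Step 1, the real and imaginary parts of the vectors $G_\vartheta v$ span $\R^m$.

Take $\nu$ and $\Phi$ from Lemma~\ref{l3}. The real kernel of $\Phi$ is a proper invariant subspace, so it is zero. Hence $\supp\nu$ spans $\R^m$. By \eqref{char}, for every real $\ell$ and every $k$,
\begin{equation}\label{tri}
|\ell^Tv|=\Big|\int_{\Theta^k}\chi_\vartheta\ell^TG_\vartheta v\,d\vartheta\Big|
\le\int_{\Theta^k}|\chi_\vartheta|\,|\ell^TG_\vartheta v|\,d\vartheta
\le\int_{\Theta^k}|\ell^TG_\vartheta v|\,d\vartheta.
\end{equation}
Both ends are continuous in $\ell$ and have $\nu$-integral $\Phi(v)$. So equality holds throughout \eqref{tri} for every $\ell\in\supp\nu$. For such $\ell$ we have $\ell^Tv\ne0$, since otherwise $\ell$ would annihilate every $G_\vartheta v$.

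If $\omega=\infty$, equality in the last step of \eqref{tri} gives $Ce^{At}B_iG_\vartheta v=0$ for all $t,i,\vartheta$. This contradicts Step 1. Thus $\omega$ is finite and $|\chi_\vartheta|=1$. Equality in the triangle inequality now gives
\begin{equation}\label{phase}
\frac{\ell^T\chi_\vartheta G_\vartheta v}{\ell^Tv}\in[0,\infty)
\qquad\text{for all words $\vartheta$ and all $\ell\in\supp\nu$.}
\end{equation}

\emph{Step 4: the cones.}
Let $\cK_y\subset\mathbb C^m$ be the closed convex cone generated by the vectors $\chi_\vartheta G_\vartheta v$, including $v$. Let $V$ be its real span. Choose a basis $\ell_1,\dots,\ell_m$ of $\R^m$ in $\supp\nu$. By \eqref{phase}, the complex linear isomorphism
\[
z\mapsto\big(\ell_a^Tz/\ell_a^Tv\big)_{a=1}^m
\]
maps $\cK_y$ into the real nonnegative orthant. Therefore $\cK_y$ is pointed and $V\cap\jj V=\{0\}$.

Put $A_\omega=A-\jj\omega I$. Let $\cK_x$ be the closed convex cone generated by the sets $\zeta_ie^{A_\omega t}B_i\cK_y$, $t\ge0$, and let $U$ be its real span. We have $U\ne0$, since otherwise all $B_i$ would vanish. Each $\chi_\theta G_\theta$ preserves $\cK_y$, so
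\[
e^{A_\omega t}\cK_x\subset\cK_x,\quad\zeta_iB_i\cK_y\subset\cK_x,\quad C\cK_x\subset\cK_y,\quad\zeta_iD_i\cK_y\subset\cK_y.
\]
If $x\in\cK_x\cap-\cK_x$, then $Ce^{A_\omega t}x\in\cK_y\cap-\cK_y=\{0\}$ for all $t\ge0$, and observability gives $x=0$. In the same way, $V\cap\jj V=\{0\}$ implies $U\cap\jj U=\{0\}$.

Take bases of $U$ and $V$ over $\R$ as the columns of $P$ and $Q$. Since $U\cap\jj U$ and $V\cap\jj V$ are zero, these columns are also independent over $\mathbb C$. In these bases, the restrictions of $A_\omega,\zeta_iB_i,C,\zeta_iD_i$ are real matrices, and the two cones are proper. This proves \eqref{mod} and completes (i).

\emph{Step 5: every output sees the rate $\rho_v$.}
Under the assumptions of (ii), we have $\rho_c<\rho_v<1$. Fix $\lambda\in(\rho_c,\rho_v)$ and $\ell\in\R^m\setminus\{0\}$. Let $b_k$ and $s_k$ be the integrals of $|\ell^Tg|$ and $\ell^Tg$ over the responses of order $k$. We claim that
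\begin{equation}\label{div}
\sum_k\lambda^{-k}b_k=\infty.
\end{equation}
Suppose not. The vectors $y$ with $\sum_k\lambda^{-k}\int_{\Theta^k}|\ell^TG_\vartheta y|\,d\vartheta<\infty$ form a subspace. By Fubini's theorem and continuity, it is invariant under all $G_\theta$ and contains the columns of every $G_0(t)$. Observability and $(E,F)\ne(0,0)$ give $G_0\not\equiv0$, so this subspace is $\R^m$.

Consequently, the subspace of vectors $\ell'$ with $\sum_k\lambda^{-k}\int_{\Theta^k}\|G_\vartheta^T\ell'\|\,d\vartheta<\infty$ contains $\ell$. It is invariant under all $G_\theta^T$, so it too is $\R^m$. Then $\sum_k\lambda^{-k}a_k<\infty$, contrary to $a_k\ge\rho_v^k$. This proves \eqref{div}.

\emph{Step 6: proof of (ii).}
By \eqref{exp}, it suffices to consider zero initial data. For constant delays $h$, let $b_k^h$ be the sum over $l$ of the total variations of the measures $\ell^T(\gamma_h^{*k}*\gamma_0)e_l$. These measures are images of the signed measure $\ell^Tg\,dg$ on responses of order $k$, under the map that adds all times and delays. Hence $b_k^h\le b_k$, and their total masses add up to $s_k$. By \eqref{conv} and \eqref{XY},
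\[
\ell^Ty(t)\le\tfrac12\sum_k(b_k^h+s_k)=\sigma_Y(\ell)-\tfrac12\sum_k(b_k-b_k^h).
\]
Lemma~\ref{l2}, applied with a rate between $\rho_c$ and $\lambda$, gives $\sum_k\lambda^{-k}\sup_hb_k^h<\infty$. By \eqref{div}, some $k$ has $\sup_hb_k^h<b_k$. This gives a positive gap independent of $h$, $w$ and $t$.

For $\ell^Tx$, use the $x$-responses. The constant-delay measures contain one further convolution factor, whose variation is bounded independently of $h$. By controllability, $B_i^Te^{A^Tt}\ell\ne0$ for some $i$ and a set of $t$ of positive measure. Applying \eqref{div} to these vectors and integrating in $t$ gives \eqref{div} for the $x$-responses. The same comparison completes the proof.
\end{proof}

Under two further conditions, both of which hold for generic matrices, the modulation reduces to a choice of signs.

\begin{corollary}\label{cor}
Suppose that $\Sigma$ has no nontrivial invariant pair of complex subspaces.

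(i) If no eigenvalue of $A$ with largest real part is real, then $\kappa_v<\kappa_c$.

(ii) If $\operatorname{tr}H_i(0)\ne0$ for $i=1,\dots,r$, then $\kappa_v=\kappa_c$ if and only if $(A,\zeta_iB_i,C,\zeta_iD_i)$ is cone-positive for some signs $\zeta_i=\pm1$.
\end{corollary}

\begin{proof}
Suppose that $\kappa_v=\kappa_c$. The ranges of $P$ and $Q$ in \eqref{mod} form a complex invariant pair, so both matrices are invertible. Taking traces in the first equation of \eqref{mod} gives $\omega=0$. Since $e^{\hat At}$ preserves a proper cone, its spectral radius is an eigenvalue \cite{BP}. For small $t>0$ this shows that $\hat A$, and hence $A$, has a real eigenvalue of largest real part. This proves (i).

Next, $\zeta_iH_i(0)$ is similar to a real matrix, so the trace condition gives $\zeta_i=\pm1$. Equations \eqref{mod} then have real coefficients. They are also solved by $\operatorname{Re}P+t\operatorname{Im}P$ and $\operatorname{Re}Q+t\operatorname{Im}Q$. These matrices are invertible at $t=\jj$, and hence at some real $t$. For this $t$ they carry the cones of $\hat\Sigma$ to the required cones. The converse is contained in Theorem~\ref{t3}.
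\end{proof}

\begin{remark}
Theorem~\ref{t3}(i) also decides the reducible case. A maximal chain of invariant pairs puts $\Sigma$ in block triangular form with irreducible diagonal systems. Both radii are maxima over these systems. This is immediate for $\rho_c$. For $\rho_v$, the off-diagonal block of a product of $k$ triangular matrices with two diagonal blocks is a sum of $k$ products, each with a single off-diagonal factor; induction on the number of blocks gives the claim.

Diagonal systems without a $y$-part, or with all $G_\theta=0$, contribute zero. The remaining ones without an $x$-part are covered by Steps 2--4, with $x$ deleted and $\omega=0$. Thus, when $\kappa_v<\infty$, we have $\kappa_v=\kappa_c$ exactly when some diagonal system of least margin $\kappa_v$ is modulated cone-positive.
\end{remark}

\section{Numerical examples}

\begin{example}
Take $r=1$, $D_1=0$, $E=0$, $F=1$ and
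\[
A=\begin{bmatrix}-1&2\\-2&-1\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Replacing the off-diagonal entries of $A$ by their moduli gives an unstable matrix, so direct comparison fails. Here $G_1(t)=e^{-t}\sin2t$ and $H_1(s)=2/(s^2+2s+5)$. Hence
\[
\rho_v=\tfrac25\coth\tfrac\pi4\approx0.610,\qquad\rho_c=\tfrac12,\qquad\kappa_v\approx1.64<\kappa_c=2.
\]
The equilibrium value is $\varsigma=5/3$. By \eqref{XY}, the smallest ultimate bound of $y$ is the larger number $\frac12\big((1-\rho_v)^{-1}+\frac53\big)\approx2.115$.

For even $N\ge16$, put $\delta=2\pi/N$, $Q=[1\ \ {-1}]$, and let $P$ have the columns $p_k=(\sin k\delta,\cos k\delta)^T$, with $k$ taken modulo $N$. The identity
\[
Ap_k=-(1+2\cot\delta)p_k+(2/\sin\delta)p_{k+1}
\]
defines a Metzler matrix $\hat A$. Let $\hat B_1$ select $p_0$ and $p_{N/2}$, let $\hat C$ have the rows $((\sin k\delta)_\pm)_k$, and put $\hat F=e_1$, $\hat E=0$, $\hat D_1=0$. Summing a geometric series gives
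\[
\hat\rho_v=\frac25\cdot\frac{1+z}{1-z},\qquad z=\Big(\frac2{\sin\delta+2\cos\delta}\Big)^{N/2}.
\]
The formula of Nam and Luu for this cover gives the ultimate bound $\hat\varsigma_1=\frac12\big((1-\hat\rho_v)^{-1}+\frac53\big)$ for $y$:
\[
\begin{array}{c|cccc}
N&16&64&256&\text{limit}\\ \hline
\hat\rho_v&0.974&0.668&0.623&0.610\\
\hat\varsigma_1&20.4&2.337&2.160&2.115
\end{array}
\]

Now keep $A$ and $D_1=0$, but take $m=2$, $C=I$ and $B_1=\operatorname{diag}(1,b)$. For $b=1$, the system is the real form of $\dot z=(-1+2\jj)z+z(t-h(t))$. It preserves no proper cone, but it is modulated cone-positive, and $\kappa_v=\kappa_c=1$. So modulation cannot be omitted from Theorem~\ref{t3}. For every $b\notin\{0,1\}$ there is no nontrivial complex invariant pair, and Corollary~\ref{cor} gives $\kappa_v<\kappa_c$.
\end{example}

\begin{example}
This example shows that large covers are unavoidable. Let $n=m\ge2$, $r=1$, $C=I$, $D_1=0$, $E=e_1$, $F=0$ and $A=-I+e_2e_1^T-e_1e_2^T$. Let $2B_1$ be the cyclic shift $e_l\mapsto e_{l-1}$. Then $\rho_v=1/2$.

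The $n-1$ times in a response of order $n-2$ are spherical coordinates for its direction. Thus the image of $|g|\,dg$ on the unit sphere dominates a positive multiple of surface measure. Let $\nu_x=\nu_y$ be the uniform measure, normalized by $\int(\ell^Ty)_+\,d\nu_y=|y|$.

Take any stable positive cover, and let $q_b$ be the nonzero columns of $Q$. Each response is $g=Q\hat g$ with $\hat g\succeq0$. Let $\varphi(g)$ be the least angle between $g$ and a vector $q_b$. By \eqref{XY}, and \eqref{mean} for the cover,
\[
\int(\sigma_{\hat Y}-\sigma_Y)\,d\nu_y=\int\Big(\sum_b\hat g_b|q_b|-|g|\Big)dg\ge\int|g|\,(1-\cos\varphi(g))\,dg.
\]
For small $c$, the caps of radius $c\,\hat m^{-1/(m-1)}$ around the $q_b$ cover at most half of the sphere. The last integral is therefore at least $c\,\hat m^{-2/(m-1)}$. So \eqref{acc} requires $\hat m\ge c\,\varepsilon^{-(m-1)/2}$, and in the same way $\hat n\ge c\,\varepsilon^{-(n-1)/2}$. The exponent for $\hat m$ in Theorem~\ref{t1} is optimal, and the exponent for $\hat n$ is within one of optimal.
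\end{example}

\section{Conclusion}

For linear CDDEs with Hurwitz $A$ and arbitrary bounded continuous delays, the familiar properties of positive systems have converses. A delay-independent bound under disturbances in all coordinates exists exactly when there is a stable positive cover, and covers recover the smallest bounds. Among minimal systems with such a bound, the equilibrium formula characterizes cone-positivity. Among irreducible systems, equality of the margins for constant and time-varying delays characterizes modulated cone-positivity. The optimal exponent for $\hat n$ and the case of a prescribed delay bound are not settled here.

\end{document}
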